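# THE RADIUS OF SOLVABILITY OF FINITE-DIMENSIONAL CONSTRAINT SYSTEMS IN THE ABSENCE OF ROBINSON'S REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuously differentiable equation or inclusion in Euclidean spaces, with an arbitrary closed convex constraint. Its radius of solvability is the infimum of the Lipschitz constants with which arbitrarily small perturbations can destroy all solutions in any given bounded set. We prove that this radius equals a min–max value over continuous fields of unit multipliers. Nothing is assumed about the rank of the derivative or the structure of the solution set. The formula gives a necessary and sufficient condition for solvability to survive $C^1$-small perturbations. We also show that a system whose radius exceeds a specified singular value of the derivative, uniformly over the solution set, survives all small continuous perturbations. As an application, we characterize the directions, outside the cone reached to first order, in which the first two derivatives at a point guarantee covering on a convex set with the square root estimate. The guarantee refers to all $C^1$ mappings that are twice differentiable at that point.

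**Key words.** constrained equations, singular solution, nonisolated solution, radius theorem, continuous multiplier, covering, suspension

**AMS subject classifications.** 47J07, 49J53, 55Q40, 90C31

## 1. Introduction.

Let $X$ and $Y$ be Euclidean spaces, let $F:X\to Y$ be continuously differentiable, and let $M\subset X$ be closed and convex. This paper concerns the solvability of small perturbations of the problem

$$F(x)=0,\quad x\in M. \tag{1.1}$$

By Robinson's theorem [15], solvability persists if some solution $\bar x$ satisfies $0\in\operatorname{int}F'(\bar x)(M-\bar x)$. For $\bar x\in\operatorname{int}M$, this condition says that there is no unit multiplier $\lambda$ with $F'(\bar x)^*\lambda=0$.

For solutions violating Robinson's condition, sufficient conditions for covering based on 2-regularity were obtained by Avakov [7], by Arutyunov [3], and by Arutyunov and Izmailov [4, 5]. The last paper allows arbitrary closed convex sets. The connection with critical solutions is discussed in [14], and surjective quadratic mappings are studied in [6]. These works lead to the question of what replaces Robinson's condition if one asks for a criterion that is also necessary.

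The answer given here is that multipliers may exist at every solution, provided they cannot be chosen continuously and consistently with $F$. To state it, suppose that $M$ is compact and has nonempty interior. Let $\operatorname{rad}$ be the infimum of those $\ell$ for which there are $\ell$-Lipschitz mappings $r$, of arbitrarily small uniform norm, such that $F+r$ has no zero in $M$. We prove that

$$\operatorname{rad}=\sup_{K}\ \liminf_{\eta\to0+}\ \inf_{\lambda(\cdot)}\ \max_{x\in K,\ \|F(x)\|\le\eta}\|F'(x)^*\lambda(x)\|. \tag{1.2}$$

Here $K$ ranges over the compact subsets of $\operatorname{int}M$. The field $\lambda(\cdot)$ is continuous, has unit length, and satisfies $\langle\lambda(x),F(x)\rangle\ge0$ where $\|F(x)\|=\eta$. Theorem 5.1 establishes this formula for general convex constraint systems.

The radius can be positive and finite. For instance, the planar equation

$$(1-|z|^2)(z-1)^2(\bar z+1)^2=0,\quad z\in\mathbb C,\ |z|\le2, \tag{1.3}$$

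has only singular solutions and has degree zero, and its radius is exactly $8$. In general, with $n$ unknowns and $m\le n$ equations, a finite radius is at most the largest value, over the solution set, of the $\min\{m,n-m+3\}$th smallest singular value of $F'$ (Theorem 5.2).

In Theorem 7.1 we apply the formula to the covering problem of [5]. For an arbitrary closed convex set, and for every direction outside the cone reached to first order, we obtain a necessary and sufficient condition for the first two derivatives to guarantee covering with the square root estimate.

Several special cases and ingredients are classical. For perturbations that are only continuous, persistence of zeros is an extension problem for mappings into a sphere; see [12, Lemma 3.3] and, for nonisolated zeros, Dancer [10]. Along a manifold of zeros on which the derivative has constant rank, Lyapunov–Schmidt reduction turns a perturbation into a section of the cokernel bundle. The removal of an isolated zero of index zero with control of derivatives was studied by Simon and Titus [17] and Anker [2]; see also [9]. Formula (1.2) is in the spirit of the Eckart–Young theorem and of the radius theorem in [11], which measure the distance to loss of regularity and give zero at a singular solution. Our proofs use smooth spectral cutoffs, familiar from regularization theory, and the Freudenthal suspension theorem. The contribution is an exact result for arbitrary solution sets and varying rank.

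Unlike [5], this paper is restricted to finite dimensions. Also, the criterion is topological, and we claim no algorithm for checking it.

Section 2 contains definitions and a reduction to the relative interior of the constraint. Sections 3 and 4 supply the analytic and topological arguments for the main results of section 5. Particular cases are treated in section 6, and covering in section 7.

## 2. Preliminaries.

Vector norms are Euclidean, operator norms are the induced ones, and $B(x,t)$ is a closed ball. For a convex set $\Gamma$, we write $\operatorname{ri}\Gamma$ for its relative interior and $\operatorname{Sp}\Gamma$ for the linear subspace parallel to its affine hull. We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=\max\emptyset=0$.

An *$(\ell,\varepsilon)$-perturbation* is a mapping, defined on the whole space, that is $\ell$-Lipschitz and bounded in norm by $\varepsilon$.

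Let $\Gamma\subset X\times Y$ be nonempty, closed, and convex, and consider the system

$$(x,F(x))\in\Gamma. \tag{2.1}$$

Taking $\Gamma=M\times\{0\}$ gives (1.1). Taking $\Gamma=M\times C$ gives $F(x)\in C$, $x\in M$.

DEFINITION 2.1. *The radius of solvability $\operatorname{rad}(F,\Gamma)$ is the infimum of all $\ell>0$ such that, for all $R,\varepsilon>0$, some $(\ell,\varepsilon)$-perturbation $r$ satisfies*

$$(x,F(x)+r(x))\notin\Gamma\quad\forall\,x\in B(0,R). \tag{2.2}$$

*The system is stable if $\operatorname{rad}(F,\Gamma)>0$. It is continuously stable if there are $R,\varepsilon>0$ such that (2.2) holds for no continuous $r$ bounded by $\varepsilon$.*

Condition (2.2) is open in the uniform norm, so $r$ may be mollified. Stability therefore means that, on some ball, every system sufficiently $C^1$-close to (2.1) has a solution. To study a given solution $\bar x$, one intersects $\Gamma$ with $B(\bar x,t)\times Y$ for small $t>0$.

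We associate an equation on an open set with (2.1). Let $X_0$ be the projection of $\operatorname{aff}\Gamma$ to $X$. Set

$$Y_1=\{y\mid(0,y)\in\operatorname{Sp}\Gamma\},\qquad Y_0=Y_1^\perp,$$

and let $\pi_0,\pi_1$ be the orthogonal projectors onto $Y_0,Y_1$. The fiber of $\operatorname{aff}\Gamma$ over $x\in X_0$ is $b(x)+Y_1$, where $b:X_0\to Y_0$ is affine. The *reduced mapping* $f:\Omega\to Y_0$ is given by

$$f(x)=\pi_0F(x)-b(x),\qquad \Omega=\{x\in X_0\mid(x,b(x)+\pi_1F(x))\in\operatorname{ri}\Gamma\}. \tag{2.3}$$

The set $\Omega$ is open in $X_0$, and derivatives of $f$ are taken along $X_0$. For (1.1), $f$ is the restriction of $F$ to $\operatorname{ri}M$.

For any mapping $f$ on an open set $\Omega$, let $\rho(f,\Omega)$ be the infimum of all $\ell>0$ with the following property: for every compact $K\subset\Omega$ and every $\varepsilon>0$, there is an $(\ell,\varepsilon)$-perturbation $r$ such that $f+r$ has no zero in $K$. We call $f$ *continuously removable* if the same can be achieved with continuous mappings bounded by $\varepsilon$.

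PROPOSITION 2.1. *For the mapping (2.3), $\operatorname{rad}(F,\Gamma)=\rho(f,\Omega)$. If (2.1) is not continuously stable, then $f$ is continuously removable.*

*Proof.* Let $K\subset\Omega\cap B(0,R)$ be compact. If $r$ is uniformly small enough, then $(x,b(x)+\pi_1(F+r)(x))\in\Gamma$ for all $x\in K$. Hence (2.2) implies that $f+\pi_0r$ has no zero in $K$. This proves $\rho\le\operatorname{rad}$ and the last assertion.

Conversely, let $\ell>\rho(f,\Omega)$ and $R,\varepsilon>0$. Fix $(x_0,y_0)\in\operatorname{ri}\Gamma$. For $\delta\in(0,1)$, put

$$x^\delta=(1-\delta)x+\delta x_0,\qquad\Gamma^\delta=(1-\delta)\Gamma+\delta(x_0,y_0).$$

The closed set $\Gamma^\delta$ lies in $\operatorname{ri}\Gamma$, so

$$K=\{z\in X_0\mid\|z\|\le R+\|x_0\|,\ (z,b(z)+\pi_1F(z))\in\Gamma^\delta\}$$

is a compact subset of $\Omega$. Choose an $(\ell,\varepsilon)$-perturbation $p:X_0\to Y_0$ such that $f+p$ has no zero in $K$. Extend it to $X$ by composing with the projection onto $X_0$, and set

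$$G(x)=\frac{F(x^\delta)+p(x^\delta)-\delta y_0}{1-\delta}.$$

If $\|x\|\le R$ and $(x,G(x))\in\Gamma$, then $(x^\delta,(F+p)(x^\delta))\in\Gamma^\delta$. This gives $x^\delta\in K$ and $(f+p)(x^\delta)=0$, which is impossible.

As $\delta\to0$, the restriction of $G-F$ to $B(0,R)$ has Lipschitz constant at most $\ell+o(1)$ and uniform norm at most $\varepsilon+o(1)$. Composing it with the projection onto that ball gives a perturbation satisfying (2.2). Thus $\operatorname{rad}\le\rho$. ∎

We next introduce the spectral cutoffs. For a linear operator $L$, let $E(L,\ell)$ be the span of the eigenvectors of $LL^*$ with eigenvalues at most $\ell^2$. On this subspace, $\|L^*\lambda\|\le\ell\|\lambda\|$.

Given $0<\ell_1<\ell_2$, fix a smooth function $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\ell_1^2]$ and to $1$ on $[\ell_2^2,\infty)$. Put $\omega_1(\tau)=\omega(\tau)/\tau$, with $\omega_1(0)=0$, and

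$$W=\omega(LL^*),\qquad T=L^*\omega_1(LL^*).$$

These operators depend smoothly on $L$, even where its rank changes. They satisfy

$$\begin{gathered}LT=W,\qquad\|T\|\le1/\ell_1,\qquad0\preceq W\preceq I,\\ W=0\ \text{ on }E(L,\ell_1),\qquad\operatorname{im}(I-W)\subset E(L,\ell_2).\end{gathered}\tag{2.4}$$

## 3. Continuous fields of multipliers.

In this section and the next, $\Omega\subset\mathbb R^n$ is open and $f:\Omega\to\mathbb R^m$ is any $C^1$ mapping. For compact $K\subset\Omega$ and $\eta>0$, put

$$K_\eta=\{x\in K\mid\|f(x)\|\le\eta\}.$$

DEFINITION 3.1. *A continuous field $\lambda:K_\eta\to\mathbb R^m$ is admissible if $\|\lambda(x)\|=1$ everywhere and $\langle\lambda(x),f(x)\rangle\ge0$ whenever $\|f(x)\|=\eta$. Set*

$$\beta(K,\eta)=\inf_{\lambda\ \mathrm{admissible}}\ \max_{x\in K_\eta}\|f'(x)^*\lambda(x)\|,\qquad\mu(f,\Omega)=\sup_K\ \liminf_{\eta\to0+}\beta(K,\eta).$$

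The first lemma constructs a field from a perturbation without zeros. It allows an additional continuous term $s$, which will be needed in section 4.

LEMMA 3.1. *Let $K,K'\subset\Omega$ be compact, with $K\subset\operatorname{int}K'$. Let $0<\ell<\ell_1<\ell_2$, and let $\kappa>0$ satisfy*

$$\ell+\kappa<\ell_1,\qquad\gamma:=\kappa(1+4/\ell_1)<1.$$

*Let $L(\cdot)$ be a smooth operator-valued mapping with $\|L-f'\|\le\kappa$ on $K'$. Suppose that for every $\varepsilon>0$ there are an $(\ell,\varepsilon)$-perturbation $r$ and a continuous mapping $s$ such that*

$$\|s(z)\|\le\varepsilon,\qquad s(z)\in E(L(z),\ell_1),\qquad(f+r+s)(z)\ne0\qquad\forall\,z\in K'.$$

*Then, with $C=\max_K\|f'\|$,*

$$\limsup_{\eta\to0+}\beta(K,\eta)\le\frac{\ell_2+\kappa+\gamma C}{1-\gamma}.$$

*Proof.* Let $W(z)$ and $T(z)$ correspond to $L(z)$ as in (2.4). Take a small $\eta>0$, and choose $r,s$ for $\varepsilon=\kappa\eta/2$. The constants in the $O(\eta)$ terms below do not depend on $r$, $s$, or $x$.

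For $x\in K_\eta$ and $z\in B(x,2\eta/\ell_1)\subset K'$, put

$$y(z)=f(z)+r(z)-L(z)(z-x).$$

The mapping $z\mapsto f(z)-L(z)(z-x)$ equals $f(x)$ at $z=x$, and its derivative has norm at most $\kappa+O(\eta)\le2\kappa$. Therefore

$$\|y(z)-f(x)\|\le\gamma\eta,\qquad\|y(z)+s(z)-f(x)\|\le\gamma\eta. \tag{3.1}$$

In particular, $\|y(z)\|\le2\eta$. It follows that $z\mapsto x-T(z)y(z)$ maps $B(x,2\eta/\ell_1)$ into itself. Its Lipschitz constant is at most $(\ell+\kappa)/\ell_1+O(\eta)<1$. So it has a unique fixed point $z=z(x)$, and this point depends continuously on $x$.

At the fixed point, $L(z)(z-x)=-W(z)y(z)$. Since $W(z)s(z)=0$, we obtain

$$w(x):=(f+r+s)(z)=(I-W(z))(y(z)+s(z)).$$

By assumption, $w(x)\ne0$. By (2.4), it belongs to $E(L(z),\ell_2)$ and has a nonnegative inner product with $y(z)+s(z)$. In view of (3.1), the continuous unit field $\lambda_0=w/\|w\|$ satisfies

$$\langle\lambda_0(x),f(x)\rangle\ge-\gamma\eta,\qquad\|f'(x)^*\lambda_0(x)\|\le\ell_2+\kappa+O(\eta).$$

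The field $\lambda_0+\gamma f/\eta$ has length at least $1-\gamma$ on $K_\eta$, and its inner product with $f$ is nonnegative where $\|f\|=\eta$. Its normalization is admissible and gives the asserted bound. ∎

In the opposite direction, an admissible field can oscillate arbitrarily fast, so only a very small multiple of it can be used as a perturbation. We first flatten $f$ in its nearly singular directions, after which any sufficiently small multiple removes the zeros.

LEMMA 3.2. *It holds that $\rho(f,\Omega)\le\mu(f,\Omega)$.*

*Proof.* Let $\mu(f,\Omega)<\ell_0<\ell_1<\ell_2$, and fix a compact set $K\subset\Omega$. Take a smooth function $\zeta$ with values in $[0,1]$, compactly supported in $\Omega$ and equal to $1$ on $K$. Put $C=\max_{\operatorname{supp}\zeta}\|f'\|$.

For $0<\kappa<\ell_1-\ell_0$, choose a smooth $L$ with $\|L-f'\|\le\kappa$ on $\operatorname{supp}\zeta$, and set $\Psi=I-W$. By (2.4), $\|\Psi L\|\le\ell_2$.

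Let $\theta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ exactly on $(-\infty,0]$, equal to $0$ on $[2,\infty)$, and such that $|\theta_0'|\le1$. Define

$$\theta(x)=\theta_0\big(\kappa\ln(\|f(x)\|/\eta)\big),\qquad r_0=-\zeta\theta\Psi f,$$

with $\theta=1$ at the zeros of $f$. Then $r_0$ is $C^1$ and vanishes where $\|f\|\ge\eta e^{2/\kappa}$. Also, $\|\theta'\|\|f\|\le\kappa\|f'\|$. Hence, for fixed $\kappa$, uniformly on $\mathbb R^n$,

$$\|r_0\|=O(\eta),\qquad\|r_0'\|\le\ell_2+\kappa+\kappa C+O(\eta). \tag{3.2}$$

For arbitrarily small values of $\eta$ there is an admissible field $\lambda$ with $\|f'^*\lambda\|<\ell_0$ on $K_\eta$. Fix such an $\eta$, and put

$$a=1-(\ell_0+\kappa)^2/\ell_1^2>0.$$

Extending and approximating $\lambda$, we obtain a smooth compactly supported field $\bar\lambda$ such that

$$\|L^*\bar\lambda\|<(\ell_0+\kappa)\|\bar\lambda\|\quad\text{on }K_\eta, \tag{3.3}$$

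$$\langle\bar\lambda,f\rangle>-a\|\bar\lambda\|\|f\|\quad\text{on }\{x\in K\mid\|f(x)\|=\eta\}. \tag{3.4}$$

We claim that $f+r_0+\tau\bar\lambda$ has no zero in $K$ for all small $\tau>0$. Otherwise there are $\tau_j\to0+$ and $x_j\to x$ in $K$ such that

$$(I-\theta_j\Psi_j)f_j=-\tau_j\bar\lambda_j, \tag{3.5}$$

where the subscript indicates evaluation at $x_j$. The operator $I-\theta\Psi$ is invertible wherever $\theta<1$. Passing to the limit in (3.5) therefore gives $x\in K_\eta$, and so (3.3) holds at $x_j$ for large $j$.

Let $P_j$ be the orthogonal projector onto $E(L(x_j),\ell_1)$. Since $\ell_1\|(I-P_j)\bar\lambda_j\|\le\|L(x_j)^*\bar\lambda_j\|$, we get

$$\|P_j\bar\lambda_j\|^2\ge a\|\bar\lambda_j\|^2>0. \tag{3.6}$$

If $\theta_j=1$, applying $P_j$ to (3.5) contradicts (3.6). Thus $\theta_j<1$ for large $j$, and consequently $\|f(x)\|=\eta$.

The operator $U_j=(1-\theta_j)(I-\theta_j\Psi_j)^{-1}$ satisfies $P_j\preceq U_j\preceq I$. By (3.5), $f_j$ is a positive multiple of $-U_j\bar\lambda_j$. Hence

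$$\frac{\langle\bar\lambda_j,f_j\rangle}{\|f_j\|}=-\frac{\langle\bar\lambda_j,U_j\bar\lambda_j\rangle}{\|U_j\bar\lambda_j\|}\le-a\|\bar\lambda_j\|.$$

In the limit this contradicts (3.4), which proves the claim.

Choose $\kappa$, then $\eta$, and then $\tau$ small. By (3.2), the perturbation $r_0+\tau\bar\lambda$ can be made arbitrarily small, with Lipschitz constant below any given number greater than $\ell_2$. Therefore $\rho(f,\Omega)\le\ell_2$, and $\ell_2>\mu(f,\Omega)$ was arbitrary. ∎

## 4. Compression of continuous perturbations.

This section shows that a continuous perturbation can be moved into the nearly singular directions when there are enough of them.

We use the Freudenthal theorem [13, Corollary 4.24]: for $k<m$, the iterated suspension $\pi_i(S^{k-1})\to\pi_{i+m-k}(S^{m-1})$ is bijective for $i<2k-3$ and surjective for $i=2k-3$.

LEMMA 4.1. *Let $3\le k<m$, and let $D\subset\mathbb R^{m-k}$ be a closed ball centered at zero. Let $\mathcal F$ be the space of continuous mappings*

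$$\varphi=(\varphi_0,\varphi_1):D\to(\mathbb R^k\times\mathbb R^{m-k})\setminus\{0\}$$

*with $\varphi_1(u)=u$ on $\partial D$. Let $\mathcal F_0$ consist of those with $\varphi_1(u)=u$ on all of $D$.*

*If $(\Sigma,\Sigma')$ is a pair of compact polyhedra and $\dim\Sigma\le2k-3$, then every continuous mapping $(\Sigma,\Sigma')\to(\mathcal F,\mathcal F_0)$ is homotopic, relative to $\Sigma'$, to a mapping into $\mathcal F_0$.*

*Proof.* We may assume that $D$ is the unit ball. The mapping $\varphi\mapsto\varphi_0|_{\partial D}$ is a fibration of $\mathcal F$ over a vector space. Hence $\mathcal F$ is weakly equivalent to the fiber over zero, which is homotopy equivalent to the $(m-k)$-fold loop space of $S^{m-1}$.

The mapping

$$e\mapsto\big[u\mapsto\big((1-\|u\|^2)^{1/2}e,\ u\big)\big]$$

is a homotopy equivalence $S^{k-1}\to\mathcal F_0$. These hemispheres sweep out $S^{m-1}$ with degree $\pm1$. So the inclusion $\mathcal F_0\subset\mathcal F$ corresponds, up to a reflection, to the iterated suspension mapping. By the Freudenthal theorem, $\pi_i(\mathcal F,\mathcal F_0)=0$ for $i\le2k-3$. The homotopy is now constructed cell by cell [13, Lemma 4.6]. ∎

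Let $\sigma_1(x)\le\dots\le\sigma_m(x)$ be the square roots of the eigenvalues of $f'(x)f'(x)^*$, and let $Z=f^{-1}(0)$.

PROPOSITION 4.1. *Let $n\ge m\ge1$ and $p=\min\{m,n-m+3\}$. If $f$ is continuously removable, then $\mu(f,\Omega)\le\sup_Z\sigma_p$.*

*Proof.* Let $\sup_Z\sigma_p<\ell<\ell_1<\ell_2$. Take compact sets $K,K',K''\subset\Omega$, each contained in the interior of the next. Take $\kappa>0$ as in Lemma 3.1 and such that $\sup_Z\sigma_p+\kappa<\ell$. Choose a smooth $L$ with $\|L-f'\|\le\kappa$ on $K''$. We will verify the assumption of Lemma 3.1 with $r=0$.

For $x_0\in Z\cap K'$, choose a level $\nu\in(\ell,\ell_1)$ that is not a singular value of $L(x_0)$. Near $x_0$, the subspace $E(L(x),\nu)$ depends smoothly on $x$ and has constant dimension $k\ge p$. In a smooth orthonormal frame adapted to this subspace and its complement, write

$$f=(f_0,u)\in\mathbb R^k\times\mathbb R^{m-k}.$$

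Since $f(x_0)=0$ and $\kappa<\nu$, the derivative $u'(x_0)$ is surjective. Thus a neighborhood of $x_0$ in $\operatorname{int}K''$ has coordinates $(\xi,u)\in\Sigma\times D$, where $\Sigma$ is a cube of dimension $n-m+k$ and $D$ is a ball centered at zero.

Write $Z\cap K'$ as a union of compact sets $Z_1,\dots,Z_q$, each in the interior of one such chart. Number them so that their levels satisfy $\nu_1\le\dots\le\nu_q$. We prove the following by induction on $j$.

$(\mathrm H_j)$ *There is an open neighborhood $V_j$ of $Z_1\cup\dots\cup Z_j$ such that, for every $\varepsilon>0$, some continuous $s$ on $K''$ satisfies $\|s\|\le\varepsilon$ and $f+s\ne0$ on $K''$, and $s(x)\in E(L(x),\nu_j)$ on $V_j$.*

For $j=0$ and $V_0=\emptyset$, this is continuous removability. Assume $(\mathrm H_{j-1})$ and work in the $j$th chart. If $k=m$, it suffices to add the interior of the chart to $V_{j-1}$. Otherwise $k\ge n-m+3$, that is, $\dim\Sigma\le2k-3$.

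Take $s$ from $(\mathrm H_{j-1})$ for a small $\varepsilon$. Multiplying it by a cutoff equal to $1$ where $\|f\|\le\varepsilon$, we may assume that

$$s(x)=0\quad\text{whenever }\|f(x)\|\ge2\varepsilon. \tag{4.1}$$

Put $g=f+s$ and $D_\varepsilon=B(0,2\varepsilon)\subset D$. By (4.1), $\xi\mapsto g(\xi,\cdot)$ maps $\Sigma$ into the space $\mathcal F$ associated with $D_\varepsilon$. Choose two compact subpolyhedra of $\Sigma$ as follows.

- The set $\Sigma_0$ is independent of $\varepsilon$. It is a neighborhood in $\Sigma$ of $\{\xi\mid(\xi,0)\in Z_1\cup\dots\cup Z_{j-1}\}$, and $\Sigma_0\times\{0\}\subset V_{j-1}$.
- With $\alpha(\xi)=\min_{u\in D_\varepsilon}\|f(\xi,u)\|$, the set $\Sigma_1$ satisfies $\{\alpha\ge3\varepsilon\}\subset\Sigma_1\subset\{\alpha\ge2\varepsilon\}$.

For small $\varepsilon$, both sets are mapped into $\mathcal F_0$. Lemma 4.1 gives a homotopy $G_\tau$, relative to $\Sigma_0\cup\Sigma_1$, from $G_0=g$ to a mapping $G_1$ with values in $\mathcal F_0$.

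Fix a continuous function $\chi:\Sigma\to[0,1]$, independent of $\varepsilon$, that vanishes on $\partial\Sigma$ and equals $1$ near the projection of $Z_j$. On $\Sigma\times D_\varepsilon$, define $\tilde g(\xi,u)$ by projecting each of the two components of $G_{\chi(\xi)}(\xi,u)$ onto the ball of radius $\max\{\|g(\xi,u)\|,2\varepsilon\}$ about zero. This projection creates no zeros. It changes neither a value equal to $g(\xi,u)$ nor a second component equal to $u$.

For $2\varepsilon<\|u\|\le3\varepsilon$, put

$$\tilde g(\xi,u)=g(\xi,u)+(3-\|u\|/\varepsilon)\,(\tilde g-g)(\xi,2\varepsilon u/\|u\|).$$

The second component here is $u\ne0$. Put $\tilde g=g$ elsewhere. Then $\tilde g$ is continuous and has no zero in $K''$.

The mapping $\tilde g$ differs from $g$ only where $\xi\notin\Sigma_0\cup\Sigma_1$ and $\|u\|\le3\varepsilon$. On this set, $f$, $g$, and $\tilde g$ tend to zero uniformly as $\varepsilon\to0$. Hence $\tilde s=\tilde g-f$ can be made arbitrarily small.

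Where $\chi=1$, the second component of $\tilde g$ is $u$, so $\tilde s\in E(L,\nu_j)$. On a neighborhood of $Z_1\cup\dots\cup Z_{j-1}$ that is independent of small $\varepsilon$, we have $\tilde s=s\in E(L,\nu_{j-1})\subset E(L,\nu_j)$. This proves $(\mathrm H_j)$.

Finally, take $s$ from $(\mathrm H_q)$ and impose (4.1) again. For small $\varepsilon$, the set $\{x\in K'\mid\|f(x)\|\le2\varepsilon\}$ lies in $V_q$. Thus $s(x)\in E(L(x),\ell_1)$ throughout $K'$. Apply Lemma 3.1, let $\kappa\to0$, and then let $\ell_2$ decrease to $\sup_Z\sigma_p$. ∎

## 5. Main results.

THEOREM 5.1. *Let $F:X\to Y$ be a $C^1$ mapping of Euclidean spaces, let $\Gamma\subset X\times Y$ be nonempty, closed, and convex, and let $f$ and $\Omega$ be given by (2.3). Then*

$$\operatorname{rad}(F,\Gamma)=\sup_{K\subset\Omega\ \mathrm{compact}}\ \liminf_{\eta\to0+}\ \inf_{\lambda\ \mathrm{admissible}}\ \max_{x\in K_\eta}\|f'(x)^*\lambda(x)\|. \tag{5.1}$$

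*The formula remains true with $\limsup$ in place of $\liminf$.*

*In particular, (2.1) is stable if and only if there are a compact set $K\subset\Omega$ and $c>0$ such that, for all small $\eta>0$, no admissible field satisfies $\|f'(x)^*\lambda(x)\|\le c$ throughout $K_\eta$.*

*Proof.* Proposition 2.1 and Lemma 3.2 give $\operatorname{rad}(F,\Gamma)=\rho(f,\Omega)\le\mu(f,\Omega)$.

Now let $\rho(f,\Omega)<\ell<\ell_1<\ell_2$. For every compact $K\subset\Omega$ and every small $\kappa$, Lemma 3.1 applies with $s=0$. Letting $\kappa\to0$ and $\ell_2\to\rho(f,\Omega)$, we obtain $\limsup_{\eta\to0+}\beta(K,\eta)\le\rho(f,\Omega)$. ∎

If $K$ consists of a single zero of $f$, the condition in the theorem is surjectivity of $f'$ at that zero. Larger sets $K$ account for all the remaining cases of stability.

THEOREM 5.2. *In the setting of Theorem 5.1, let $n=\dim X_0$ and $m=\dim Y_0$ satisfy $n\ge m\ge1$, and put $p=\min\{m,n-m+3\}$. Let $\sigma_p(x)$ be the $p$th smallest of the $m$ singular values of $f'(x)$.*

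*Then either (2.1) is continuously stable, or*

$$\operatorname{rad}(F,\Gamma)\le\sup\{\sigma_p(x)\mid x\in\Omega,\ f(x)=0\}. \tag{5.2}$$

*In particular, if $m-\operatorname{rank}f'(x)\ge p$ at every zero of $f$, then stability and continuous stability are equivalent.*

*Proof.* If (2.1) is not continuously stable, then $f$ is continuously removable by Proposition 2.1. Apply Proposition 4.1 and Theorem 5.1. ∎

## 6. Some particular cases.

We first consider a $C^1$ mapping $f:\Omega\to\mathbb R^m$, with $\Omega\subset\mathbb R^n$ open and $n\ge m\ge1$, that has exactly one zero $\bar x$.

Let $\ell>0$ differ from all singular values of $L=f'(\bar x)$, and let $P$ be the orthogonal projector onto $E=E(L,\ell)$. Near $\bar x$, the equation $(I-P)f(x)=0$ defines a $C^1$ manifold $V$, which is a graph over $\ker(I-P)L$. Call $\ell$ *inessential* if $E\ne\{0\}$ and the restriction of $f$ to a small sphere about $\bar x$ in $V$ is null-homotopic in $E\setminus\{0\}$. Otherwise call it *essential*.

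COROLLARY 6.1. *Under these assumptions, $\rho(f,\Omega)$ is the infimum of the inessential levels. Consequently it equals $0$, $+\infty$, or a singular value of $f'(\bar x)$.*

*Proof.* Let $\ell$ be essential. On the orthogonal complement of its kernel, $(I-P)L$ is an isomorphism onto $E^\perp$ whose inverse has norm less than $1/\ell$. Let $r$ be an $(\ell,\varepsilon)$-perturbation with $\varepsilon$ small. By the contraction principle, $(I-P)(f+r)=0$ on a continuous graph over a fixed small ball. This graph converges uniformly to the corresponding part of $V$ as $\varepsilon\to0$. It contains a zero of $f+r$: either $E=\{0\}$, or the boundary values of $f+r$ are not null-homotopic in $E\setminus\{0\}$. Thus $\rho\ge\ell$.

Let $\ell$ be inessential. Extend $f$ from a small sphere in $V$ over the enclosed ball, with values in $E\setminus\{0\}$. By radial truncation, the extension can be made small. This gives arbitrarily small continuous mappings $s$, with values in $E$, such that $f+s$ has no zero in $V$. It has no zero off $V$ near $\bar x$ either, because $(I-P)f\ne0$ there.

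Apply Lemma 3.1 on small balls about $\bar x$, with the constant operator $L$, with $r=0$, and with the present level as $\ell_1$. For any compact $K\subset\Omega$, the set $K_\eta$ lies in such a ball when $\eta$ is small. Since $\kappa$ tends to zero with the radius of the ball, $\mu\le\ell$. Lemma 3.2 gives $\rho\le\ell$.

The last assertion holds because $E$ and $V$ do not change between consecutive singular values. ∎

*Example* 6.1. If $n-m\notin\{0,2,6\}$ and $m\ge n-m+3$, then the index $p$ in (5.2) cannot be decreased.

Put $q=n-m+1$. Let $\alpha:S^{2q-1}\to S^q$ be a smooth representative of the Whitehead square of the identity. Its suspension is null-homotopic. By Adams's theorem [1], $\alpha$ itself is not, since $q\notin\{1,3,7\}$. Consider the unconstrained equation defined by

$$F(\xi,u)=\big(\|\xi\|^2\alpha(\xi/\|\xi\|),\ u\big),\qquad\xi\in\mathbb R^{2q},\quad u\in\mathbb R^{m-q-1},$$

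where the first component is zero at $\xi=0$. Levels below $1$ are essential and levels above $1$ are inessential. So the radius is $1$, and the equation is not continuously stable. However, $\sigma_{n-m+2}(0)=0$.

*Example* 6.2. Consider (1.3), and write $F=(1-|z|^2)h$, where $h(z)=(z-1)^2(\bar z+1)^2$. The solution set is the unit circle, and the rank of $F'$ varies along it. On this circle,

$$\|F'(z)^*\lambda\|=2|\langle h(z),\lambda\rangle|,\qquad|h(z)|=|z^2-1|^2\le4,$$

and the last inequality is an equality at $z=\pm i$.

The winding number of $F$ is zero on every other circle centered at the origin. Hence $F/|F|$ extends continuously across an arbitrarily thin annulus around the unit circle. This gives admissible fields for all $\eta$, and (5.1) shows that the radius is at most $8$.

For the reverse inequality, take $K=\{z\mid1/2\le|z|\le3/2,\ \operatorname{Re}z\ge0\}$. Suppose that for arbitrarily small $\eta$ there is an admissible field with $\|F'^*\lambda\|\le\ell<8$. Define $g=F$ on $K\setminus K_\eta$ and

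$$g=F+c\,(\eta-|F|)\lambda\quad\text{on }K_\eta.$$

For large $c$, a zero of $g$ would require $\lambda=-F/|F|$ at a point where $|F|$ is close to $\eta$. By admissibility and compactness, $g$ therefore has no zero in $K$ when $c$ is large.

On the two circular arcs of $\partial K$, the quotient $g/h$ is constant. Each straight side meets $K_\eta$ in a short interval about $i$ or $-i$, on which $\lambda$ is not a real multiple of $h$. Along each such side, the argument of $g/h$ thus changes by $\pm\pi$. Since $h$ winds twice along $\partial K$, the winding number of $g$ is $1$, $2$, or $3$. This is a contradiction, so the radius equals $8$.

## 7. Covering theorem.

We now turn to the problem of [5]. Let $M\subset X$ be any closed convex set containing $\bar x=0$. Fix a linear operator $A:X\to Y$ and a quadratic mapping $Q:X\to Y$. Let $\mathcal J$ be the class of mappings $F$ that are $C^1$ near zero and satisfy

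$$F(0)=0,\qquad F'(x)=A+Q'(x)+o(\|x\|).$$

Thus $F'(0)=A$ and $\frac12F''(0)[h,h]=Q(h)$. The cone reached to first order is $N=\operatorname{cl}\operatorname{cone}A(M)$.

We describe the curvature of $M$ by a variant of the second-order tangent sets of [8]. For $t>0$, put

$$\Gamma_t=\{(x/t,\ Ax/t^2)\mid x\in M\}.$$

Let $\mathcal G$ be the family of Painlevé–Kuratowski limits of $\Gamma_{t_j}$ along sequences $t_j\to0+$. Every such sequence has a subsequence along which the limit exists [16, Theorem 4.18].

Each $\Gamma\in\mathcal G$ is closed and convex, and

$$\{0\}\times N\subset\Gamma\subset X\times N.$$

The first inclusion follows by considering the points $ct^2x\in M$, with $c>0$ and $x\in M$. Hence $\operatorname{Sp}\Gamma=H\times Y_1$, where $Y_1=A\operatorname{Sp}M$ and $H$ is a subspace of $\ker A$.

For $d\in Y$, consider the system

$$(h,\ d-Q(h))\in\Gamma. \tag{7.1}$$

Its reduced mapping is

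$$f_d(h)=\pi_0(d-Q(h))\quad\text{on}\quad\Omega_{\Gamma,d}=\{h\in H\mid(h,\pi_1(d-Q(h)))\in\operatorname{ri}\Gamma\}.$$

THEOREM 7.1. *For $d\in Y\setminus N$, the following are equivalent.*

(a) *For every $F\in\mathcal J$ there are $c,\theta,t_0>0$ such that*

$$t^2B(d,\theta)\subset F(M\cap B(0,ct))\quad\forall\,t\in(0,t_0].$$

(b) *For every $F\in\mathcal J$ there are $c,t_0>0$ such that $t^2d\in F(M\cap B(0,ct))$ for all $t\in(0,t_0]$.*

(c) *For every $\Gamma\in\mathcal G$, it holds that $\mu(f_d,\Omega_{\Gamma,d})>0$.*

*The implication* (c) $\Rightarrow$ (a) *holds for all $d\in Y$.*

*Proof.* Clearly (a) implies (b).

Assume (c), and suppose that (a) fails for some $F$. Then there are $t_j\to0+$ and $d_j\to d$ such that

$$t_j^2d_j\notin F(M\cap B(0,jt_j)). \tag{7.2}$$

We may assume that $\Gamma_{t_j}\to\Gamma$. By Theorem 5.1 and Proposition 2.1, there are a compact set $K\subset\Omega_{\Gamma,d}$ and $\ell,\varepsilon>0$ such that $f_d+p$ has a zero in $K$ for every $(\ell,\varepsilon)$-perturbation $p:H\to Y_0$.

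Let $D\subset\operatorname{ri}\Gamma$ be a compact neighborhood, in $H\times Y_1$, of $\{(h,\pi_1(d-Q(h)))\mid h\in K\}$. Cover $D$ by the interiors of finitely many full-dimensional simplices in $\Gamma$, with vertices $w_{\alpha i}$ and barycentric coordinates $b_{\alpha i}$. Take smooth functions $\varphi_\alpha\ge0$, supported in these interiors, whose sum is $1$ on $D$. Choose points $w^j_{\alpha i}\in\Gamma_{t_j}$ converging to $w_{\alpha i}$, and put

$$J_j(w)=w+\sum_{\alpha,i}\varphi_\alpha(w)b_{\alpha i}(w)(w^j_{\alpha i}-w_{\alpha i}).$$

The mappings $J_j$ converge in $C^1$ to the inclusion. By convexity, $J_j(D)\subset\Gamma_{t_j}$.

For $(h,u)\in D$, write $J_j(h,u)=(x/t_j,Ax/t_j^2)$ with $x\in M$. Since $F\in\mathcal J$, the mappings $v\mapsto t^{-2}(F(tv)-tAv)$ converge to $Q$ in $C^1$ on bounded sets. So the equation $F(x)=t_j^2d_j$ takes the form

$$u=d-Q(h)+e_j(h,u), \tag{7.3}$$

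where $e_j\to0$ in $C^1$ on bounded sets. Multiply $e_j$ by a fixed compactly supported cutoff equal to $1$ on $D$.

For large $j$, the contraction principle solves the $Y_1$ component of (7.3) for $u=u_j(h)$. These functions are Lipschitz on bounded sets, uniformly in $j$, and converge uniformly to $\pi_1(d-Q(h))$. Hence $p_j(h)=\pi_0e_j(h,u_j(h))$ is eventually an $(\ell,\varepsilon)$-perturbation, and $f_d+p_j$ has a zero $h_j\in K$.

For large $j$, the point $(h_j,u_j(h_j))$ lies in $D$ and solves (7.3). It gives $x\in M$ with $F(x)=t_j^2d_j$ and $\|x\|=O(t_j)$, contrary to (7.2). Thus (c) implies (a).

Now let $d\notin N$, and suppose that (c) fails for $\Gamma=\lim\Gamma_{t_j}$. Choose $\delta\in(0,1/2)$ such that

$$d-Q(h)+y\notin N\quad\text{if }\|h\|\le2\delta\text{ and }\|y\|\le\delta. \tag{7.4}$$

By Theorem 5.1, system (7.1) has radius zero. So for each integer $k\ge1$ there is a smooth $(\delta/k,\delta/k)$-perturbation $p_k$ such that

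$$(h,\ d-Q(h)+p_k(h))\notin\Gamma\quad\forall\,h\in B(0,k). \tag{7.5}$$

Multiply $p_k$ by a cutoff that is supported in $\{\delta\le\|h\|\le k+1\}$, equals $1$ on $\{2\delta\le\|h\|\le k\}$, and has gradient bounded independently of $k$. By (7.4), condition (7.5) is preserved, and $\|p_k'\|=O(1/k)$.

By compactness, (7.5) also holds with $\Gamma_{t_j}$ in place of $\Gamma$ for all large $j$. Select such a value $\tau_k=t_j$ for each $k$, with $(k+2)\tau_{k+1}<\delta\tau_k$, and define

$$F(x)=Ax+Q(x)-\sum_{k\ge1}\tau_k^2\,p_k(x/\tau_k).$$

The terms of the sum have disjoint supports. The $k$th term is $O(\|x\|^2/k)$ and its derivative is $O(\|x\|/k)$. Hence $F\in\mathcal J$.

Suppose that $F(x)=\tau_k^2d$, where $x=\tau_kh\in M$ and $\|h\|\le k$. If $\|h\|\ge\delta$, then $Ax/\tau_k^2=d-Q(h)+p_k(h)$, contrary to the choice of $\tau_k$. If $\|h\|<\delta$, then $Ax/\tau_k^2\in N$ differs from $d-Q(h)$ by at most $\delta$, contrary to (7.4). So (b) fails. ∎

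We say that *full covering is guaranteed* if, for every $F\in\mathcal J$ and all small $y$, the equation $F(x)=y$ has a solution $x\in M$ with $\|x\|=O(\|y\|^{1/2})$. This is property (a) for $d=0$.

COROLLARY 7.1. *If $N=\{0\}$, full covering is guaranteed if and only if* (c) *holds for all $d\ne0$. If $N$ is not a linear subspace, it is guaranteed if and only if* (c) *holds for $d=0$.*

*Proof.* The first assertion follows from Theorem 7.1 and compactness of the unit sphere.

In the second, sufficiency is part of Theorem 7.1. For necessity, take $a\in N$ with $-a\notin N$. Full covering gives stability of (7.1) for $d=-a$. Since $\Gamma$ is closed and convex and contains $\{0\}\times N$, we have $\Gamma+(0,a)\subset\Gamma$. So (7.1) is also stable for $d=0$. ∎

If one asks only that some open cone be covered, the criterion reduces to 2-regularity on the subspace $H$.

COROLLARY 7.2. *Let $Y_1\ne Y$, and let $\mathcal G$ consist of a single set $\Gamma$, as it does when $M$ is semialgebraic. Then* (a) *holds for some $d$ if and only if*

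$$A\operatorname{Sp}M+Q'(h)H=Y\quad\text{for some }h\in H. \tag{7.6}$$

*Proof.* For semialgebraic $M$, each function $t\mapsto\operatorname{dist}(w,\Gamma_t)$ is bounded and semialgebraic. It therefore has a limit as $t\to0+$, and so $\Gamma_t$ converges.

If (7.6) holds, then it holds for a dense set of $h\in H$, since it is the nonvanishing of a polynomial. Choose $(h,u)\in\operatorname{ri}\Gamma$ with such an $h$, and put $d=u+Q(h)$. Then $h$ is a regular zero of $f_d$, so (c) holds.

Conversely, the set of $d$ satisfying (a) is open. If it is nonempty, it contains a nonempty open set disjoint from $Y_1$. For each $d$ in that set, (c) implies that $f_d$ has a zero. Hence $\pi_0Q(H)$ has nonempty interior in $Y_0$, and Sard's theorem gives (7.6). ∎

*Example* 7.1. Let $k\ge2$, $M=X=\mathbb R^k\times\mathbb R^k\times\mathbb R$, $A=0$, and

$$Q(v,w,s)=(sv,\ \langle v,w\rangle).$$

This mapping has no regular zeros. We show that full covering is guaranteed exactly when $k$ is odd.

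Every $d=(d',d'')$ with $d'\ne0$ has a regular preimage with $s=1$. For $d=(0,\pm1)$, all preimages are singular. Take $K=\{(v,\pm v,0)\mid\|v\|=1\}$. On this set,

$$Q'^*(\lambda',\lambda'')=(\pm\lambda''v,\ \lambda''v,\ \langle\lambda',v\rangle).$$

A continuous unit field for which this vector is small yields a nonvanishing tangent field on $S^{k-1}$. For odd $k$ there is no such field, so Corollary 7.1 applies.

For even $k$, take an invertible skew-symmetric matrix $J$. The polynomial mapping $(sv+\langle v,w\rangle Jv,\ \langle v,w\rangle)$ belongs to $\mathcal J$ and omits every point $(0,\tau)$ with $\tau\ne0$.

*Example* 7.2. Covering can depend on the differentiability of the remainder. Let $M=X=\mathbb C^3\times\mathbb R^2$, $A=0$, and

$$Q(z,v,w,s,a)=(sv-z^2,\ \mathcal H(v,w),\ sa),\qquad\mathcal H(v,w)=(|v|^2-|w|^2,\ 2v\bar w).$$

On the hyperplane $s=1$, this mapping has a single zero. For levels below $1$, the mapping in Corollary 6.1 is $\mathcal H(z^2,w)$, which represents twice a generator of $\pi_3(S^2)=\mathbb Z$. Thus (7.1) is stable for $d=0$, and full covering is guaranteed.

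The suspension of this class vanishes in $\pi_4(S^3)=\mathbb Z/2$. So there are arbitrarily small continuous mappings $p$ for which $(v-z^2,\mathcal H(v,w))+p(z,v,w)$ never vanishes. Adding $s^2p(z/s,v/s,w/s)$, extended by zero at $s=0$, to the first two blocks of $Q$ gives a mapping that omits $d=(0,0,1)$. The construction following (7.5) then yields a continuous mapping $F(x)=Q(x)+o(\|x\|^2)$ that does not cover the ray through $d$ with the square root estimate.

*Example* 7.3. The subspace $H$ in (7.6) can be smaller than the tangent cones suggest. Let

$$M=\{x\in\mathbb R^3\mid x_1,x_3\ge0,\ x_2^2\le x_1x_3\},\qquad F(x)=(x_3,\ x_1x_2).$$

Here $H$ is the first coordinate axis, and (7.6) fails. Indeed, if $x\in M$, $\|x\|=O(t)$, and $x_3=O(t^2)$, then $x_1x_2=O(t^{5/2})$.

For $h=(1/2,0,0)$, the tangent cone to $M$ at $h$ contains $\ker F'(0)$, so the weak 2-regularity condition (5.26) of [5] holds. Yet the sets $t^2B((1,0),\theta)$ are not covered by $M\cap B(0,t)$ for small $t$. Consequently, [5, Theorem 5.2] needs an additional assumption for nonpolyhedral sets. None of the proofs above uses that theorem.

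*Remark* 7.1. The mapping constructed in the proof of (b) $\Rightarrow$ (c) is smooth away from zero and twice differentiable at zero, but its second derivative need not be continuous there. For the smaller class of $C^2$ mappings, (c) remains sufficient, and we do not claim that it is necessary. Likewise, when $N$ is a nonzero proper linear subspace, Theorem 7.1 characterizes the directions outside $N$ but gives only a sufficient condition for full covering.
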